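# Fastest Distributed Consensus on Petal Networks with Non-Symmetric Weights

Claude

*Autonomous unpublished manuscript*

*Abstract*— **On a Petal network with $n$ leaves, each made of $k$ paths of length $m$, the optimal symmetric weights need order $m^2$ iterations to halve the worst-case consensus error. We determine how far this can be improved by a constant weight matrix that preserves the average and is non-expansive in the Euclidean norm, but may be non-symmetric and have negative entries. For fixed $n,k\ge2$ and $m\to\infty$, the optimal time is $\Theta(m^{1+1/\kappa})$. Here $\kappa=n(k-1)+1$ for the symmetric Petal network, while for the complete cored network $\kappa=nk$ if $k\ge3$ and $\kappa=2n-1$ if $k=2$. More generally, we find the optimal order for every network obtained from a fixed connected multigraph by replacing its edges with long paths of comparable lengths. The optimal order is attained by doubly stochastic matrices. On two cycles sharing a node the exponent is $4/3$, below the known $3/2$.**

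*Index Terms*— **Distributed Consensus, Weight Optimization, Non-Reversible Markov Chains, Geometry of Numbers.**

## I. INTRODUCTION

The Fastest Distributed Consensus (FDC) problem asks for the edge weights with which a linear iteration computes the average of the node values most quickly [1]. Jafarizadeh [2] solved it for symmetric weights on symmetric and Complete Cored Symmetric (CCS) Petal networks, and found that the rate of a CCS network does not depend on its number of leaves. Symmetry costs nothing when the error after one step is minimized. Over many steps it can be costly, because a non-symmetric matrix can carry values around the cycles of a leaf.

The closest earlier results concern Markov chains. Gerencsér [3] proved that every doubly stochastic chain on a cycle has at least quadratic mixing time. Angel, Peres and Wilson [4] linked mixing on overlapping cycles to Diophantine approximation. Boczkowski, Peres and Sousi [5] gave a chain with mixing time $\Theta(m^{3/2})$ on two cycles sharing a node, which is the symmetric Petal network with $n=k=2$. Its stationary law is uniform up to constant factors. For a cycle with $r-1$ random chords, and hence cycle rank $r$, Gerencsér [6] ($r=2$) and Feng and Gerencsér [7] (fixed $r$) obtained the exponent $1+1/r$. The lower bounds in [4]–[7] concern the particular chains studied there.

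We optimize over all non-expansive weights and prove matching bounds. The construction uses two speeds: some cycles carry a drift of constant size, and the remaining paths carry a drift of order $m^{-1/\kappa}$. On subdivisions of a fixed connected bridgeless graph of cycle rank $r\ge2$, this gives an exponent of at most $1+1/(r+1)$. The lower bound uses Minkowski's theorem to find a slowly decaying wave for every choice of weights.

Section II fixes the notation and collects the tools. Section III states the results, Section IV proves them, and Section V concludes.

## II. PRELIMINARIES

### *A. Distributed Consensus*

Let $\mathcal G$ be a connected graph with $N$ nodes, and consider the iteration $x(t+1)=Wx(t)$. A real matrix $W$ is *admissible* if $W_{xy}=0$ for distinct non-adjacent nodes and

$$W\mathbf 1=W^T\mathbf 1=\mathbf 1,\qquad \|W\|\le1 .$$

Unmarked norms are Euclidean or spectral. The last condition says that no step increases the error. The weights of [2] are admissible, and so is every doubly stochastic matrix supported on $\mathcal G$. With $\Pi=\mathbf 1\mathbf 1^T/N$, define the *consensus time* and its optimum by

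$$T(W)=\min\{t:\|W^t-\Pi\|\le 1/2\},\qquad T^*(\mathcal G)=\min_{W\text{ admissible}}T(W).$$

For symmetric $W$, the norm $\|W^t-\Pi\|$ is the $t$-th power of the Second Largest Eigenvalue Modulus (*SLEM*). Thus the weights of [2] minimize $T(W)$ among symmetric matrices.

Put $S=(W+W^T)/2$ and $A=(W-W^T)/2$. The *energy* of a complex vector $g$ is

$$Q(g)=\operatorname{Re}\langle g,(I-W)g\rangle=\sum_{\{x,y\}}S_{xy}|g(x)-g(y)|^2 .$$

For admissible $W$ we have $\|(I-W)g\|^2\le2Q(g)$, and likewise for $W^T$. Hence

$$Q(g)\ge0,\qquad \|Ag\|^2\le2Q(g).\tag{1}$$

### *B. Skeletons and Fluxes*

A *skeleton* is a nonempty finite multigraph $H=(V,E)$ without isolated vertices, with one root in each of its components $H_1,\dots,H_b$. Loops are allowed. Fix $\Lambda\ge1$. A *network on $H$* is obtained by replacing each edge $e$ with a path of length $m_e\in[m,\Lambda m]$, and joining the roots by a complete graph, the *core*. The path $e$ has $\ell_e=m_e-1$ interior nodes. Throughout, $m$ is large, and the constants in $O$, $\Omega$, $\Theta$, $\lesssim$ and $\asymp$ depend only on $H$ and $\Lambda$.

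Orient $e$ and list its nodes as $x_0,\dots,x_{m_e}$, from the tail $e^-$ to the head $e^+$. For admissible $W$ write

$$p_j=W_{x_{j-1}x_j},\qquad q_j=W_{x_jx_{j-1}},\qquad s_j=(p_j+q_j)/2 .$$

These numbers lie in $[-1,1]$. Since $A\mathbf 1=0$, the *flux* $c_e=p_j-q_j$ does not depend on $j$. Inflow equals outflow at each non-root vertex of $H$, and therefore also at each root. So $c$ is a circulation on $H$, and it vanishes on bridges. It also follows that the fluxes on the core edges balance at each root.

When a path is fixed we write $c=c_e$, $g_j=g(x_j)$ and $d_j=g_j-g_{j-1}$. The *current*

$$J_j=cg_j+q_jd_j=cg_{j-1}+p_jd_j$$

satisfies

$$J_{j+1}-J_j=p_{j+1}d_{j+1}-q_jd_j=((W-I)g)(x_j),\qquad 1\le j\le\ell_e.\tag{2}$$

### *C. Standard Tools*

We use the following classical facts.

- *Minkowski's theorem.* A centrally symmetric convex body in $\mathbf R^d$ of volume greater than $(4\pi)^d$ contains a nonzero point of $2\pi\mathbf Z^d$.
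- *Matrix-tree theorem.* Delete the row and column of one vertex from the weighted Laplacian of a connected graph. The resulting determinant is the sum, over spanning trees, of the products of their weights.
- *Ostrowski–Taussky inequality.* If the symmetric part of a real matrix is positive definite, the determinant of the matrix is at least that of its symmetric part.
- *Ear decomposition.* A connected bridgeless multigraph with at least one edge can be built from a cycle by successively attaching paths, whose two ends may coincide.

Part (b) of the next lemma is a discrete version of Wei's resolvent estimate [8], and uses the same cutoff idea.

*Lemma 1.* Let $W$ be admissible.

(a) If $T(W)\le T$ and $|z|\ge1$, then $zI-W$ has an inverse of norm at most $2T$ on $\mathbf 1^\perp$.

(b) If $\sigma>0$ and $\|(zI-W)g\|\ge\sigma\|g\|$ for all $|z|=1$ and $g\perp\mathbf 1$, then $T(W)\le2\lceil4/\sigma\rceil$.

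*Proof.* Part (a) follows from the Neumann series, since $\sum_{t\ge0}\|W^t-\Pi\|\le2T$.

For (b), suppose that a unit vector $g\perp\mathbf 1$ has $\|W^{2L}g\|>1/2$. Put $u_t=\min(t,2L-t)W^tg$ for $0\le t\le2L$, and $u_t=0$ otherwise. Parseval's identity in $t$ gives

$$\sigma^2L^3/6\le\sigma^2\sum_t\|u_t\|^2\le\sum_t\|u_{t+1}-Wu_t\|^2\le2L .$$

Hence $L<4/\sigma$. ∎

## III. MAIN RESULTS

A leaf of order $(m,k)$ consists of $k$ paths of length $m$ with the same two end nodes. In Theorems 1 and 2, $n\ge2$ and $k\ge2$ are fixed and $m\to\infty$.

### *A. Symmetric Petal Network*

In this network $n$ leaves share one end node.

*Theorem 1.* The symmetric Petal network of order $(n,m,k)$ has

$$T^*=\Theta\big(m^{1+\frac1{n(k-1)+1}}\big).$$

For $n=k=2$, weights of optimal order are explicit. Give the first cycle forward and backward weights $\frac1{32}(1\pm\frac12)$, and the second $\frac1{32}(1\pm\frac12m^{-1/3})$. Choose the diagonal so that rows sum to one. Then $T(W)=\Theta(m^{4/3})$.

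As intuition, a random walk passes through the second cycle in about $m^{4/3}$ steps, with a standard deviation of about $m$. This is just enough to randomize its later position on the first cycle.

### *B. Complete Cored Symmetric (CCS) Petal Network*

In this network the leaves are disjoint, and one end node of each belongs to a complete graph.

*Theorem 2.* The CCS Petal network of order $(n,m,k)$ has

$$T^*=\Theta\big(m^{1+\frac1{nk}}\big)\ \text{ if }k\ge3,\qquad T^*=\Theta\big(m^{1+\frac1{2n-1}}\big)\ \text{ if }k=2 .$$

Thus every additional leaf lowers the exponent, although it leaves the optimal symmetric rate unchanged. The complete core also has a smaller exponent than the central node, except when $n=k=2$.

| $(n,k)$ | Symmetric weights, either network | Optimum, central node | Optimum, complete core |
|---|---|---|---|
| (2,2) | 2 | 4/3 | 4/3 |
| (3,2) | 2 | 5/4 | 6/5 |
| (4,2) | 2 | 6/5 | 8/7 |
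| (2,3) | 2 | 6/5 | 7/6 |
| (3,3) | 2 | 8/7 | 10/9 |

Table 1. Exponent of $m$ in the consensus time.

### *C. General Leaves*

For $F\subseteq E$, let $V(F)$ be the set of vertices met by $F$, and let $\operatorname{comp}(F)$ be the number of components of $(V(F),F)$. Put

$$h(F)=|F|-|V(F)|+2\operatorname{comp}(F).$$

Each component of $F$ contributes its cycle rank plus one. Call $F$ *cyclic* if it is a union of cycles, possibly empty. For a bridgeless skeleton define

$$\kappa=1+\max\{h(F):F\text{ cyclic},\ F\ne E\}.\tag{3}$$

*Theorem 3.* Fix a skeleton $H$ and $\Lambda\ge1$. As $m\to\infty$, every network $\mathcal G$ on $H$ satisfies

$$T^*(\mathcal G)=\begin{cases}\Theta(m^{1+1/\kappa})&\text{if $H$ has no bridge},\\ \Theta(m^2)&\text{if $H$ has a bridge}.\end{cases}$$

In both cases a doubly stochastic matrix attains this order. The optimum over symmetric admissible matrices is always $\Theta(m^2)$.

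*Corollary 1.* Let $H$ be fixed and bridgeless, and fix $\Lambda$. Every doubly stochastic chain on $\mathcal G$ has total variation mixing time $\Omega(m^{1+1/\kappa})$. There is one with mixing time $O(m^{1+1/\kappa}\log m)$ and with $1-\mathit{SLEM}=\Omega(m^{-1-1/\kappa})$.

## IV. PROOF OF MAIN RESULTS

### *A. Reduction to Theorem 3*

Let $H$ be bridgeless. Deleting the last ear of a component leaves a cyclic set and lowers $h$ by one. If the component is a cycle, deleting all of it lowers $h$ by two. Therefore

$$h(E)-1\le\kappa.\tag{4}$$

If $H$ is a single cycle, then $\kappa=1$. Otherwise $E$ properly contains a cycle, and $\kappa\ge3$.

The skeleton of the symmetric Petal network has a central vertex joined to each of $n$ others by $k$ parallel edges. Its cycle rank is $r=n(k-1)\ge2$. Every cycle meets the center, so a nonempty cyclic set $F\ne E$ is connected. Its rank is at most $r-1$, with equality when only the last ear is deleted. Hence $\kappa=r+1$, which gives Theorem 1.

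The skeleton of the CCS network has $n$ components, each consisting of $k$ parallel edges. A cyclic set takes either none or at least two of the edges of each component, so $h(F)=|F|$. The largest proper one has $nk-1$ edges if $k\ge3$, and $2n-2$ edges if $k=2$. This gives Theorem 2.

For Corollary 1, let $d(t)$ be the worst total variation distance from the uniform law at time $t$. The inequality $\|M\|^2\le\|M\|_1\|M\|_\infty$ and Cauchy–Schwarz give

$$\tfrac14\|W^t-\Pi\|^2\le d(t)\le\sqrt N\,\|W^t-\Pi\| .$$

By submultiplicativity, $T(W)\lesssim t_{\rm mix}\lesssim T(W)\log m$. Finally, $\mathit{SLEM}\le2^{-1/T(W)}$.

### *B. Lower Bound*

The guiding principle, familiar from fluid mixing [9], is that a smooth eigenvector of the drift obstructs fast relaxation. We first apply it in its simplest form.

*Lemma 2.* If $W$ is admissible and $T(W)\le T$, then $m\lesssim\sqrt T+|c_e|T$ for every $e\in E$. If $H$ is a single cycle, then $T\gtrsim m^2$.

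*Proof.* Let $f\perp\mathbf 1$ and $\theta\in\mathbf R$. By Lemma 1(a), $f=(I-S)g+(i\theta-A)g$ for some $g$ with $\|g\|\le2T\|f\|$. Then $Q(g)=\operatorname{Re}\langle g,f\rangle\le2T\|f\|^2$. Pairing the equation with $f$ and using Cauchy–Schwarz for $Q$ gives

$$\|f\|\le\sqrt{2TQ(f)}+2T\|(A-i\theta)f\| .$$

Take $\theta=0$, with $f_j=\sin(2\pi j/m_e)$ on $e$ and $f=0$ elsewhere. Then $\|f\|^2\asymp m$, $Q(f)\lesssim1/m$ and $\|Af\|\lesssim|c_e|/\sqrt m$, which proves the first claim.

On a cycle, $A$ is circulant. The vector $f_j=e^{2\pi ij/N}$ then satisfies $Af=i\theta f$ for a real $\theta$, which proves the second. ∎

This proves the lower bound for symmetric weights, for skeletons with a bridge, and for a single cycle. Now let $H$ be bridgeless with $\kappa\ge3$. Suppose that an admissible $W$ satisfies

$$T(W)\le T:=m/\eta,\qquad \eta=Km^{-1/\kappa}.$$

We will reach a contradiction by choosing a small constant $\delta$, then a large constant $K$, and then letting $m$ be large. Implied constants do not depend on $\delta$ or $K$.

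Since $\sqrt T=o(m)$, Lemma 2 lets us orient the edges so that $c_{\min}:=\min_ec_e\gtrsim\eta$. In particular,

$$c_eT\gtrsim m,\qquad c_e\sqrt T\gtrsim1,\qquad mc_e^2\to\infty .\tag{5}$$

The next lemma controls the negative weights.

*Lemma 3.* Every vector $g$ satisfies $\sum_e\sum_j(|s_j|+c_e^2)|d_j|^2\lesssim Q(g)$.

*Proof.* Fix a path. Since $(Ag)(x_j)=\frac c2(d_j+d_{j+1})$, inequality (1) gives

$$c^2|d_j+d_{j+1}|^2\le8Q(g),\qquad 1\le j\le\ell_e.\tag{6}$$

For $1\le j<j'\le m_e$, apply (6) to the indicator of $\{x_j,\dots,x_{j'-1}\}$, at two adjacent edges of which exactly one has a nonzero increment. This yields $s_j+s_{j'}\ge c^2/8$. So if $j_0$ minimizes $s_j$, then $s_j\ge c^2/16$ for all $j\ne j_0$.

Next take the vector supported inside the path with $d_{j_0}=1$ and all other increments equal to $-1/\ell_e$. Its energy is nonnegative, so $s_{j_0}\ge-1/\ell_e$.

For arbitrary $g$, put $P=\sum_e\sum_j\max(s_j,0)|d_j|^2$. Applying (6) to $j_0$ and an adjacent edge gives $c^2|d_{j_0}|^2\lesssim Q(g)+P$. By (5), the negative path terms of $Q(g)$ therefore have total size $o(1)(Q(g)+P)$.

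The core terms of $Q(g)$ have a nonnegative sum, since they form the energy of a vector that is constant on each subdivided component. Hence $P\le Q(g)+o(1)(Q(g)+P)$, so $P\lesssim Q(g)$. The preceding bounds now give the lemma. ∎

We next find phases that nearly close up around all cycles at once.

*Lemma 4.* If $\delta$ is small and $K$ is large in terms of $\delta$, there are real numbers $\theta_1,\dots,\theta_b$, $(\varepsilon_e)_{e\in E}$ and $(\varphi_v)_{v\in V}$, with $\varphi_v=0$ at the roots, such that

$$\varphi_{e^-}+\varepsilon_e+\ell_e\theta_l/c_e-\varphi_{e^+}\in2\pi\mathbf Z\quad\text{for every edge $e$ of }H_l,\tag{7-a}$$

$$\sum_{e:\,e^-=v}c_e\varepsilon_e=0\quad\text{for every }v,\qquad c_e\varepsilon_e^2\lesssim\delta^2\eta,\tag{7-b}$$

$$1/T\lesssim|\theta_1|\le\delta c_{\min}/\sqrt T,\qquad|\theta_l-\theta_1|\le\delta/T.\tag{7-c}$$

*Proof.* At each vertex $v$ choose an outgoing edge of largest flux, call it *leading*, and denote its flux by $c_v$. As coordinates take the non-root $\varphi_v$, the $\theta_l$, and $y_e=c_e\varepsilon_e$ for the non-leading edges. Define $\varepsilon_e$ on leading edges by the equations in (7-b). There are $|E|$ coordinates, and the expressions in (7-a) define a linear map $M$ from them to $\mathbf R^E$.

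Let $B$ be the symmetric convex body

$$|\varphi_v|\le1,\quad|y_e|\le\delta\sqrt{\eta c_e},\quad|\theta_1|\le\delta c_{\min}/\sqrt T,\quad|\theta_l-\theta_1|\le\delta/T .$$

All its points satisfy (7-b), by the choice of the leading edges.

*The determinant.* Multiply row $e$ of $M$ by $c_e$. Replace each leading row by the sum of the rows of all edges with the same tail $v$. The variables $y$ cancel, leaving

$$\theta_l\sum_{e^-=v}\ell_e+(\mathcal L\varphi)_v,\qquad(\mathcal L\varphi)_v=\sum_{e^-=v}c_e(\varphi_v-\varphi_{e^+}).$$

Now replace the row of each root by the sum of the vertex rows of its component. Since $c$ is a circulation, this leaves $\theta_l\sum_{e\in H_l}\ell_e$. The matrix is now block triangular, so

$$|\det M|\asymp m^b|\det\mathcal L_0|\Big/\prod_ec_e ,$$

where $\mathcal L_0$ is $\mathcal L$ without the rows and columns of the roots.

The symmetric part of $\mathcal L$ is the Laplacian of $H$ with weights $c_e/2$. By the Ostrowski–Taussky inequality and the matrix-tree theorem, $\det\mathcal L_0\gtrsim\tau$, where $\tau$ is the largest product of fluxes over a maximal forest of $H$. Multiplying by the volume of $B$ and using $T=m/\eta$, we obtain

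$$\operatorname{vol}(MB)^2\gtrsim\delta^{2|E|}\,m\,\eta^{h(E)-1}\frac{c_{\min}^2\,\tau^2}{\prod_ec_e\prod_vc_v}.\tag{8}$$

*The scales of the fluxes.* Write $c$ as a positive combination of at most $|E|$ directed cycles. For each $e$, take the largest coefficient of a cycle through $e$, truncate it to $[\eta,1]$, and write the result as $\eta^{t_e}$. Then $c_e\asymp\eta^{t_e}$. For $0<t<1$, the set $F_t=\{e:t_e\le t\}$ is a union of directed cycles. Put $u_t=|V|-|V(F_t)|$. With all integrals over $0<t<1$,

$$c_{\min}\asymp\eta^{\int\mathbb 1[F_t\ne E]},\qquad\prod_ec_e\asymp\eta^{\int(|E|-|F_t|)},$$

$$\prod_vc_v\asymp\eta^{\int u_t},\qquad\tau\gtrsim\eta^{\int(\operatorname{comp}(F_t)+u_t-b)}.$$

The third estimate holds because every vertex of $V(F_t)$ has an outgoing edge in $F_t$. For the fourth, build a forest greedily in order of increasing $t_e$. It has exactly $\operatorname{comp}(F_t)+u_t-b$ edges outside $F_t$.

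After substitution in (8), the total exponent of $\eta$ is

$$\int_0^1\big(h(F_t)-1+2\cdot\mathbb 1[F_t\ne E]\big)\,dt .$$

By (3) and (4), this is at most $\kappa$. Since $\eta<1$, we get $\operatorname{vol}(MB)^2\gtrsim\delta^{2|E|}m\eta^\kappa=\delta^{2|E|}K^\kappa$.

*The lattice point.* For large $K$, Minkowski's theorem gives a point of $B$ whose image is a nonzero point of $2\pi\mathbf Z^E$. Some expression in (7-a) then has absolute value at least $2\pi$. Its $\varphi$ terms contribute at most $2$, while $\varepsilon_e$ and $\ell_e(\theta_l-\theta_1)/c_e$ are $O(\delta)$. Therefore $\ell_e|\theta_1|/c_e\ge1$, and so $|\theta_1|\gtrsim1/T$. ∎

*Completion of the lower bound.* Put $\theta=\theta_1$. On a path $e$ of $H_l$ put $\beta=\theta_l/c_e$ and

$$f_j=\exp i\big(\varphi_{e^-}+\varepsilon_e+(j-1)\beta\big),\qquad1\le j\le m_e .$$

By (5) and (7), $|\beta|\lesssim\delta/\sqrt T$ and $f_{m_e}=e^{i\varphi_{e^+}}$. Let $f$ be the vector equal to $f_j$ at each interior node $x_j$, and to zero on $V$.

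Solve $((1+i\theta)I-W)g=f$. Lemma 1(a) bounds the inverse on $\mathbf 1^\perp$, and $|\theta|\gtrsim1/T$ bounds it on the constants. Hence $\|g\|\lesssim T\sqrt m$ and $Q(g)=\operatorname{Re}\langle g,f\rangle\lesssim Tm$. Put $w=(W-I)g=i\theta g-f$. Since $p_j^2+q_j^2=2s_j^2+c^2/2$, Lemma 3, (5) and (7-c) give, on every path,

$$\sum_j(|s_j|+p_j^2+q_j^2)|d_j|^2\lesssim Tm,\qquad\|w\|\lesssim c_{\min}\sqrt{Tm}.\tag{9}$$

We first bound the increment at the tail of a path. By (2),

$$|p_{j+1}d_{j+1}|^2-|q_jd_j|^2=\operatorname{Re}\big[\bar w_j(p_{j+1}d_{j+1}+q_jd_j)\big].$$

By (9), there is an index $L$ with $|q_Ld_L|^2\lesssim T$. Sum over $1\le j<L$ and use $p_j^2-q_j^2=2cs_j$. This gives

$$|p_1d_1|^2\le2c\sum_j|s_j||d_j|^2+|q_Ld_L|^2+O(\|w\|\sqrt{Tm})\lesssim cTm.\tag{10}$$

Next put $Y_j=\bar f_jJ_j$. For $1\le j\le\ell_e$, identity (2) gives

$$Y_{j+1}-Y_j=-1+\bar f_j\Big[\big(i\theta+c(e^{-i\beta}-1)\big)g_j+(e^{-i\beta}-1)p_{j+1}d_{j+1}\Big].$$

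The coefficient of $g_j$ is $O(|\theta-\theta_l|+\beta^2)=O(\delta/T)$. By Cauchy–Schwarz and (9), the absolute values of the bracketed terms sum to $O(\delta m)$. Thus

$$Y_1-Y_{m_e}=\ell_e+O(\delta m),\qquad|Y_j-Y_1|\lesssim m.\tag{11}$$

Also $\sum_j|J_j|^2\lesssim c^2T^2m+Tm\lesssim c^2T^2m$, so $|J_j|\lesssim cT$ for some $j$. By (11) and (5), $|J_1|\lesssim cT$. Since $cg_0=J_1-p_1d_1$ and every vertex is a tail, (10) and (5) give

$$|g(v)|\lesssim T\qquad(v\in V).\tag{12}$$

Finally consider the equation $(W-I)g=w$ at $v\in V$. Since $c$ is a circulation, it reads

$$\sum_{e^-=v}J_{e,1}-\sum_{e^+=v}J_{e,m_e}+C_v=i\theta g(v).$$

Here $C_v=\sum_{u\text{ root}}W_{vu}(g(u)-g(v))$ if $v$ is a root, and $C_v=0$ otherwise. The core fluxes balance, so $\sum_vC_v=0$. Multiply the equation by $e^{-i\varphi_v}$, which equals one at the roots, and sum over $v$. Using $|\theta|T\lesssim\sqrt T$, we get

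$$\sum_e(Y_{e,1}-Y_{e,m_e})=\sum_ve^{-i\varphi_v}\sum_{e^-=v}(e^{-i\varepsilon_e}-1)\big(c_eg(v)+p_{e,1}d_{e,1}\big)+O(\sqrt T).$$

By (7-b), $\sum_{e^-=v}c_e(e^{-i\varepsilon_e}-1)=O(\delta^2\eta)$. By (12), the terms containing $g(v)$ therefore total $O(\delta^2m)$. By (7-b) and (10), each remaining term is $O(\delta\sqrt{\eta/c_e}\sqrt{c_eTm})=O(\delta m)$.

Comparison with (11) yields $m\lesssim\delta m+\sqrt T$, which is false for small $\delta$ and large $m$. Hence $T^*(\mathcal G)\gtrsim m^{1+1/\kappa}$. ∎

### *C. Construction of the Weights*

Let $\Delta$ be the maximum degree of $\mathcal G$, and put $s=1/(8\Delta)$. The Laplacian of a connected graph on $N$ nodes has spectral gap at least $1/N^2$. So the constant symmetric weight $s$ gives $T(W)=O(m^2)$. It remains to treat bridgeless $H$ with $\kappa\ge3$.

Put $\eta=m^{-1/\kappa}$, and let $F$ attain the maximum in (3). Denote its components by $F_l$ and their cycle ranks by $r_l$, so that

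$$\kappa-1=\sum_l(r_l+1).$$

Choose a circulation $c^0$ with support exactly $F$, and a circulation $c^1$ that is nonzero on every edge outside $F$. Generic combinations of cycles provide both. Orient $F$ along $c^0$ and the other edges along $c^1$.

Let $Z_l\subseteq\mathbf R^{F_l}$ be the $r_l$-dimensional space of circulations on $F_l$. Fix a closed ball $B_l\subset Z_l$ of positive vectors around $c^0|_{F_l}$. For $\gamma^l\in B_l$, put

$$c=\sum_l\gamma^l+\eta c^1 .$$

After a fixed rescaling, $0<c_e\le s$ for large $m$. We have $c_e\asymp1$ on $F$, and $c_e\asymp\eta$ on the nonempty set $E\setminus F$.

Define $W$ as follows:

- On the path $e$, use the forward weight $p=s+c_e/2$ and the backward weight $q=s-c_e/2$.
- On each core edge, use the weight $s\eta$ in both directions.
- Choose the diagonal so that rows sum to one.

Then $W$ is doubly stochastic and $W_{xx}\ge1/2$.

We choose the $\gamma^l$ so that the fast cycles have no common resonance. The use of arithmetically unrelated travel times comes from [4]–[7]. Let $P_l$ be the orthogonal projection of $\mathbf R^{F_l}$ onto $Z_l$. Since $Z_l$ is a rational subspace, $\Gamma_l=P_l(2\pi\mathbf Z^{F_l})$ is a lattice in $Z_l$. For $\gamma\in B_l$ define

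$$\Phi_l(\gamma)=P_l\Big(\frac{\ell_e}{m(\gamma_e+\eta c^1_e)}\Big)_{e\in F_l}.$$

Since $P_l$ fixes $\gamma$ and $\gamma'$, direct calculation gives

$$|\Phi_l(\gamma)|\lesssim1,\qquad\langle\gamma,\Phi_l(\gamma)\rangle\asymp1,\qquad\langle\gamma-\gamma',\Phi_l(\gamma')-\Phi_l(\gamma)\rangle\asymp|\gamma-\gamma'|^2.\tag{13}$$

In particular, $\Phi_l$ has a uniformly Lipschitz inverse on its image.

*Lemma 5.* There is a constant $\delta_0>0$ such that, for every large $m$, some choice of the $\gamma^l$ has the following property. If $|t|\le\delta_0\sqrt{m\eta^3}$ and points $a_l\in\Gamma_l$ satisfy

$$|a_l-t\Phi_l(\gamma^l)|\le\sqrt\eta,\qquad|\langle\gamma^l,a_l-t\Phi_l(\gamma^l)\rangle|\le\eta\tag{14}$$

for all $l$, then every $a_l$ is zero.

*Proof.* There is a constant $t_0>0$ such that $|t|\le2t_0$ and (14) force all $a_l=0$. If $\kappa=3$, then $m\eta^3=1$, so every choice works with $\delta_0=t_0$. This covers the explicit weights of Section III-A.

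In general, choose the $\gamma^l\in B_l$ independently and uniformly. If the property fails at $t$, round $t$ towards zero to a multiple of $\eta$. Then $|t|\ge t_0$, and (14) holds with its right sides multiplied by a constant. We bound the probability of this relaxed condition for fixed $t$ and $l$.

Only $O(|t|^{r_l})$ lattice points $a_l$ can occur. Fix one, and suppose that $\gamma_*$ satisfies the condition for it. By (13), every other solution $\gamma$ has $|\gamma-\gamma_*|\lesssim\sqrt\eta$. Consequently $|\langle\gamma_*,a_l-t\Phi_l(\gamma)\rangle|\lesssim\eta$.

Thus $t\Phi_l(\gamma)$ lies in the intersection of a fixed ball of radius $O(\sqrt\eta)$ with a fixed slab of width $O(\eta)$. That set has volume $O(\eta^{(r_l+1)/2})$. By (13), the solutions $\gamma$ have measure $O(|t|^{-r_l}\eta^{(r_l+1)/2})$.

Sum over $a_l$ and use independence over $l$. The probability for a given $t$ is $O(\eta^{(\kappa-1)/2})$. There are at most $2\delta_0\sqrt{m\eta}$ values of $t$, so the total probability is $O(\delta_0\sqrt{m\eta^\kappa})=O(\delta_0)$. This is less than one for small $\delta_0$. ∎

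### *D. Convergence of the Constructed Weights*

Fix the choice given by Lemma 5. By Lemma 1(b), it suffices to show that for a small constant $\delta>0$ there are no $z$ and $g$ with

$$|z|=1,\qquad g\perp\mathbf 1,\qquad\|g\|^2=N,\qquad\|Wg-zg\|\le\delta^2\frac\eta m\|g\|.$$

Suppose that they exist, and put $R=Wg-zg$, so that $\|R\|\|g\|\lesssim\delta^2\eta$. We show that $g$ is nearly constant. Implied constants do not depend on $\delta$.

*Step 1: the modulus.* Let $\rho=|g|^2$, taken entrywise. Then $\big\||Wg|^2-\rho\big\|_1\le2\|R\|\|g\|$. Since $W_{xx}\ge1/2$, at each node we have

$$(W\rho)(x)-|(Wg)(x)|^2=\tfrac12\sum_{y,y'}W_{xy}W_{xy'}|g(y)-g(y')|^2\ge\tfrac12\sum_yW_{xy}|g(y)-g(x)|^2 .$$

The left sides sum to $\|g\|^2-\|Wg\|^2\le2\|R\|\|g\|$. Therefore

$$\sum_{x,y}W_{xy}|g(x)-g(y)|^2\lesssim\delta^2\eta,\qquad\sigma:=\|W\rho-\rho\|_1\lesssim\delta^2\eta.\tag{15}$$

Let $D=\max\rho-\min\rho$. Then $Q(\rho)=\langle\rho-\min\rho,(I-W)\rho\rangle\le\sigma D$. Across a core edge, $\rho$ therefore changes by $O(\sqrt{\sigma D/\eta})$.

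On a path, the increments $d_j$ of $\rho$ satisfy $\sum_jd_j^2\lesssim\sigma D$. So each node is within $\lceil1/\eta\rceil$ steps of a node $x_j$ with $d_j^2\lesssim\eta\sigma D$. By Cauchy–Schwarz, $\rho$ changes by $O(\sqrt{\sigma D/\eta})$ over these steps.

By (2), the current $c\rho_j+qd_j$ varies by at most $\sigma$ along the path. Since $c\gtrsim\eta$, the values of $\rho$ at two such nodes $x_j$ differ by $O(\sigma/\eta+\sqrt{\sigma D/\eta})$. Adding over the boundedly many paths and core edges gives

$$D\lesssim\sigma/\eta+\sqrt{\sigma D/\eta}.$$

Hence $D\lesssim\sigma/\eta\lesssim\delta^2$. The mean of $\rho$ is one, so $|g|=1+O(\delta^2)$ everywhere.

*Step 2: the phase along a path.* By (15), $g$ changes by $O(\delta)$ across every edge. For adjacent nodes, let $\omega_{xy}=-\omega_{yx}$ be the principal argument of $g(y)/g(x)$, and put $\omega_{xx}=0$. Then $\operatorname{Im}(g(y)/g(x))=\omega_{xy}+O(|g(y)-g(x)|^2)$.

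Divide row $x$ of $Wg=zg+R$ by $g(x)$ and take imaginary parts. With $\theta=\operatorname{Im}z$, we obtain

$$\sum_yW_{xy}\omega_{xy}=\theta+\xi_x,\qquad\sum_x|\xi_x|\lesssim\delta^2\eta,\qquad\sum_{x,y}W_{xy}\omega_{xy}^2\lesssim\delta^2\eta.\tag{16}$$

On a path write $\omega_j=\omega_{x_{j-1}x_j}$ and $\Omega_e=\sum_j\omega_j$. The first equation becomes $p\omega_{j+1}-q\omega_j=\theta+\xi_{x_j}$. Summing it gives

$$c_e\Omega_e=\ell_e\theta+p\omega_1-q\omega_{m_e}+O(\delta^2\eta).\tag{17}$$

By (16), $|\Omega_e|\lesssim\delta\sqrt{m\eta}$ and $|\omega_j|\lesssim\delta\sqrt\eta$. Since $c_e\sqrt m\gtrsim1$, it follows that

$$|\theta|/c_e\lesssim\delta\sqrt{\eta/m}\le\delta\eta.\tag{18}$$

Put $t=m\theta$. Applying (18) to an edge outside $F$ gives

$$|t|\lesssim\delta\sqrt{m\eta^3}.\tag{19}$$

The numbers $u_j=\omega_j-\theta/c$ satisfy $pu_{j+1}-qu_j=\xi_{x_j}$, where $q/p=1-c/p$. Solving this recursion gives

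$$u_j=(q/p)^{j-1}u_1+\tilde u_j,\qquad\max_j|\tilde u_j|\lesssim\delta^2\eta,\qquad\sum_j|\tilde u_j|\lesssim\delta^2\eta/c.\tag{20}$$

By (16), (18) and (20), both $\sum_ju_j^2$ and $\sum_j\tilde u_j^2$ are $O(\delta^2\eta)$. Since $\sum_j(q/p)^{2(j-1)}\asymp1/c$, we conclude that

$$|u_1|\lesssim\delta\sqrt{\eta c}.\tag{21}$$

Also $(q/p)^{\ell_e}\le e^{-c\ell_e/p}\le\eta$ for large $m$. Together with (18) and (20), these bounds give $|\omega_{m_e}|\lesssim\delta\eta$ on every path, and $|\omega_1|\lesssim\delta\eta$ on every path outside $F$.

*Step 3: the phase around the cycles.* Consider the first equation of (16) at a vertex $v\in V$. Its right side is $O(\delta\eta)$. So are the contributions of core edges, incoming paths, and outgoing paths outside $F$. Hence

$$\sum_{e\in F:\,e^-=v}p_e\omega_{e,1}=O(\delta\eta).$$

For $e\in F$ put $\varepsilon_e=\Omega_e-\ell_e\theta/c_e$. By (17), $c_e\varepsilon_e=p_e\omega_{e,1}+O(\delta\eta)$. Since $c_e=\gamma^l_e+O(\eta)$ on $F_l$, we obtain

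$$|\varepsilon_e|\lesssim\delta\sqrt\eta,\qquad\Big|\sum_{e\in F_l}\gamma^l_e\varepsilon_e\Big|\lesssim\delta\eta.\tag{22}$$

Modulo $2\pi$, $\Omega_e$ equals $\arg g(e^+)-\arg g(e^-)$. Vectors of such differences are orthogonal to circulations. Therefore $a_l:=P_l(\Omega|_{F_l})$ lies in $\Gamma_l$, and

$$a_l-t\Phi_l(\gamma^l)=P_l(\varepsilon|_{F_l}).$$

For small $\delta$, (19) and (22) verify the hypotheses of Lemma 5. So every $a_l$ is zero, and then (13) and (22) give $|t|\lesssim\delta\eta$. By (20) and (21), on every path

$$\sum_j|\omega_j|\lesssim\frac{|t|+|u_1|+\delta^2\eta}{c}\lesssim\delta .$$

The phase also changes by $O(\delta)$ across each core edge. With Step 1, this shows that all entries of $g$ are within $O(\delta)$ of a single number of modulus one. For small $\delta$, this contradicts $g\perp\mathbf 1$.

Lemma 1(b) now gives $T(W)\lesssim m/\eta=m^{1+1/\kappa}$, which completes the proof of Theorem 3. ∎

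## V. CONCLUSION

For Petal networks with fixed $n,k\ge2$, non-symmetric weights shorten the consensus time of [2] by a factor of order $m^{1-1/\kappa}$, and no constant admissible matrix gains more. Negative weights do not improve this order. For a general fixed bridgeless skeleton, the exponent is determined by the best proper union of cycles on which to place a fast drift.

The lower bound concerns the consensus time and the mixing time. We have not proved a matching bound on the *SLEM* of a non-symmetric matrix, which need not reflect its transient behavior. It also remains to remove the logarithm in Corollary 1, and to treat skeletons that grow with $m$, such as the tree-shaped leaves of [2].
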